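\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}

\title{On deriving the null distribution of the zero bias test of normality\\ by integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ebner's limit theorem for the test of normality that combines the zero bias transform with the empirical characteristic function. The proof rests on Stein's formula for the second moment of a Gaussian divergence. In dimension $n$, the formula allows us to replace the scaled residuals by the observations, with no Taylor expansion. In dimension one, it gives the covariance kernel in two lines. The argument yields an approximation in mean square, and it covers every integrable weight function for which the asserted Gaussian limit exists.
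\end{abstract}

\section{Introduction}\label{sec:intro}
Tests of normality are usually applied to standardized data, and the main task in their asymptotic theory is to account for the standardization. Let $X,X_1,X_2,\ldots$ be independent and identically distributed (iid.) real random variables, and consider the hypothesis
\begin{equation*}
H_0:\ X\sim N(\mu,\sigma^2)\quad\text{for some }\mu\in\R,\ \sigma^2>0.
\end{equation*}
For $n\ge2$, the scaled residuals are
\begin{equation*}
Y_{n,j}=\frac{X_j-\overline X_n}{S_n},\qquad\text{where}\quad \overline X_n=\frac1n\sum_{j=1}^nX_j,\quad S_n^2=\frac1n\sum_{j=1}^n(X_j-\overline X_n)^2.
\end{equation*}
Weighted $L^2$-statistics of these residuals have been built from the empirical characteristic function, see \cite{EP,HW}, from the zero bias transform of \cite{GR}, see \cite{BE}, and from a multivariate Stein equation, see \cite{EHS}. For a review, see \cite{EH}. Ebner \cite{E} used the equation $\varphi'(t)+t\varphi(t)=0$, which singles out $\varphi(t)=\exp(-t^2/2)$ among characteristic functions, and proposed the statistic
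\begin{equation*}
Z_n=n\int_{\R}\Big|\frac1n\sum_{j=1}^n(iY_{n,j}+t)\exp(itY_{n,j})\Big|^2w(t)\dd t,
\end{equation*}
with an even, bounded and integrable weight function $w\ge0$. The main result of that paper, Theorem 2.2, identifies the Gaussian limit under $H_0$ of the process underlying $Z_n$.

The proof in \cite{E} passes through two auxiliary processes. It uses a Taylor expansion in location and scale, a law of large numbers in $L^2$ for each of the two coefficient processes, a linearization of $S_n$, and finally a covariance calculation that is not displayed. Expansions of this kind are the classical way to treat estimated parameters, and it is well known that their effect is to project the summands away from the scores, see \cite{dWR,P,R}. The closest recent work that we know of is \cite{GPT}. Its Lemma 3 obtains this projection for smooth functions of the scaled residuals, again by Taylor expansion, and its Proposition 6 separately bounds such sums, uniformly in $n$, by Gaussian norms of the summand and of its derivative.

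We never differentiate the summands. They are of the form $xf(x)-f'(x)$, and so, apart from explicit small terms, the error caused by standardization is the Gaussian divergence of a vector field on $\R^n$. Its second moment is given by a formula of Stein \cite{S}, which involves only $f$ and $f'$. The same formula gives the covariance kernel. Bellec and Zhang \cite{BZ1} state this formula for Lipschitz fields, and in \cite{BZ2} they use it to approximate divergences in mean square, with applications to regression. The approximating iid.\ sum and the final appeal to the central limit theorem are those of \cite{E}. Our contribution is the choice of the vector field and the resulting exact identity (\ref{eq:exact}), which replaces the expansion.

Section \ref{sec:null} contains the theorem and its proof. In Section \ref{sec:weight} we show that our assumption on $w$ is necessary, and Section \ref{sec:conc} concludes. The two lemmas of Section \ref{sec:null} are proved in the Appendix.

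\section{Asymptotic null distribution}\label{sec:null}
The residuals do not change under shifts and positive rescalings of the data, so we take $X\sim N(0,1)$ from now on. In this section $w\ge0$ is any measurable function with
\begin{equation}\label{eq:weight}
\int_\R(1+t^2)\,w(t)\dd t<\infty.
\end{equation}
The factor $t^2$ is not written in \cite{E}, but the theorem is false without it, see Section \ref{sec:weight}. Let $L^2=L^2(\R,w(t)\dd t)$, a separable real Hilbert space. The process
\begin{equation}\label{eq:Wn}
W_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\big[(Y_{n,j}+t)\cos(tY_{n,j})+(t-Y_{n,j})\sin(tY_{n,j})\big],\quad t\in\R,
\end{equation}
grows at most linearly in $t$ and is therefore a random element of $L^2$.

Write $\bX=(X_1,\ldots,X_n)$. The Gaussian divergence of a vector field $u:\R^n\to\R^n$ is
\begin{equation*}
\delta u(x)=\sum_{j=1}^n\big(x_ju_j(x)-\partial_ju_j(x)\big).
\end{equation*}
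In dimension one we denote it by $Tf(x)=xf(x)-f'(x)$. The first lemma is Stein's formula, see \cite{S} and Theorem 2.1 of \cite{BZ1}. Its standard proof, two integrations by parts, is recalled in Appendix \ref{app:stein}.

\begin{lemma}\label{lem:stein}
If $u:\R^n\to\R^n$ is Lipschitz then, with all functions evaluated at $\bX$, we have $\E\,\delta u=0$ and
\begin{equation*}
\E(\delta u)^2=\E\sum_ju_j^2+\E\sum_{j,k}\partial_ku_j\,\partial_ju_k\ \le\ \E\sum_ju_j^2+\E\sum_{j,k}(\partial_ku_j)^2.
\end{equation*}
\end{lemma}

The second lemma removes the standardization. It is deduced from the first in Appendix \ref{app:replace}.

\begin{lemma}\label{lem:replace}
Let $f\in C^1(\R)$ satisfy $|f'|\le L$ and $\E f(X)=\E[Xf(X)]=0$, and put
\begin{equation*}
D_n(f)=\frac1{\sqrt n}\sum_{j=1}^n\big(Tf(Y_{n,j})-Tf(X_j)\big).
\end{equation*}
Then $\E D_n(f)^2\to0$ as $n\to\infty$, and $\E D_n(f)^2\le CL^2$ for all $n\ge2$, where $C$ is an absolute constant.
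\end{lemma}

\begin{theorem}[Theorem 2.2 of \cite{E}]\label{thm:null}
Under $H_0$ and (\ref{eq:weight}), we have $W_n\cd W$ in $L^2$, where $W$ is a centred Gaussian random element of $L^2$ whose covariance kernel is
\begin{equation*}
K_Z(s,t)=(st+1)\exp\Big(-\frac{(s-t)^2}2\Big)-(2st+1)\exp\Big(-\frac{s^2+t^2}2\Big),\quad s,t\in\R.
\end{equation*}
\end{theorem}

\begin{proof}
Let $g_t(x)=\cos(tx)-\sin(tx)$. Then $g_t'=-tg_{-t}$, and the summand in (\ref{eq:Wn}) is $Tg_t(Y_{n,j})$. We have $\E g_t(X)=\varphi(t)$ and $\E[Xg_t(X)]=\E g_t'(X)=-t\varphi(t)$. Subtracting from $g_t$ its projection on the orthonormal functions $1$ and $x$ therefore leaves
\begin{equation*}
f_t(x)=g_t(x)-\varphi(t)+t\varphi(t)x,
\end{equation*}
which satisfies the assumptions of Lemma \ref{lem:replace} with $L=3|t|$. The difference $Tf_t-Tg_t$ is a linear combination of $x$ and $x^2-1$, and both of these sum to zero over the residuals. Hence, exactly,
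\begin{equation*}
W_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\xi_j(t)+D_n(f_t),\qquad\text{where}\quad\xi_j(t)=Tf_t(X_j).
\end{equation*}
By Lemma \ref{lem:replace} and dominated convergence, with majorant $9Ct^2w(t)$,
\begin{equation}\label{eq:ms}
\E\Big\|W_n-\frac1{\sqrt n}\sum_{j=1}^n\xi_j\Big\|_{L^2}^2=\int_\R\E D_n(f_t)^2\,w(t)\dd t\longrightarrow0.
\end{equation}

Since $g_s(x)g_t(x)=\cos((s-t)x)-\sin((s+t)x)$, we have $\E[g_s(X)g_t(X)]=\varphi(s-t)$. Lemma \ref{lem:stein} in dimension one gives $\E\xi_1(t)=0$ and, after polarization,
\begin{align*}
\E[\xi_1(s)\xi_1(t)]&=\E[f_s(X)f_t(X)]+\E[f_s'(X)f_t'(X)]\\
&=\big[\varphi(s-t)-(1+st)\varphi(s)\varphi(t)\big]+st\big[\varphi(s-t)-\varphi(s)\varphi(t)\big]=K_Z(s,t).
\end{align*}
As $K_Z(t,t)\le1+t^2$, the $\xi_j$ are iid.\ centred random elements of $L^2$ with $\E\|\xi_1\|_{L^2}^2<\infty$. For any such sequence, $n^{-1/2}\sum_{j\le n}\xi_j$ converges in distribution to a centred Gaussian element with the covariance of $\xi_1$. This is the central limit theorem in separable Hilbert spaces, see Chapter 10 of \cite{LT}. By (\ref{eq:ms}) and Slutsky's lemma, $W_n$ has the same limit.
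\end{proof}

Because (\ref{eq:ms}) holds in mean square, we also obtain the limit of the expectation of the test statistic.

\begin{corollary}\label{cor:Z}
If in addition $w$ is even, then $Z_n\cd\|W\|_{L^2}^2$ and $\E Z_n\to\int_\R K_Z(t,t)w(t)\dd t$.
\end{corollary}

\begin{proof}
The real part of $n^{-1/2}\sum_j(iY_{n,j}+t)\exp(itY_{n,j})$ is odd in $t$, the imaginary part is even, and their sum is $W_n(t)$. Thus $Z_n=\|W_n\|^2_{L^2}$, and the first claim follows from the continuity of the norm. The second follows from (\ref{eq:ms}), since $\E\|n^{-1/2}\sum_{j\le n}\xi_j\|_{L^2}^2=\int_\R K_Z(t,t)w(t)\dd t$ for every $n$.
\end{proof}

\section{The condition on the weight function}\label{sec:weight}
In \cite{E} the weight is asked to be suitable, and the only explicit conditions are that it is even, bounded and integrable. These alone do not suffice. For $w(t)=1/(1+t^2)$, the function $W_2(t)=\sqrt2\,(t\cos t-\sin t)$ does not even belong to $L^2$. The next result shows that (\ref{eq:weight}) excludes no weight for which the assertion of \cite{E} is true.

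\begin{proposition}
Let $w\ge0$ be integrable. If there is a centred Gaussian random element $W$ of $L^2$ with covariance kernel $K_Z$, then (\ref{eq:weight}) holds.
\end{proposition}

\begin{proof}
The restrictions of $W$ and $\xi_1$ to $[-m,m]$ have the same covariance operator, and hence the same expected squared norm. Moreover, $K_Z(t,t)=1+t^2-(1+2t^2)e^{-t^2}\ge t^2-1$. Therefore
\begin{equation*}
\int_{-m}^m(t^2-1)w(t)\dd t\le\int_{-m}^mK_Z(t,t)w(t)\dd t\le\E\|W\|_{L^2}^2.
\end{equation*}
The right-hand side is finite because $W$ is Gaussian. Now let $m\to\infty$.
\end{proof}

By comparison, the Taylor coefficients in \cite{E} contain $(Tg_t)'$, which is of order $t^2$. Their squared norms have finite expectation only if $\int_\R t^4w(t)\dd t<\infty$. This holds for the weights $\exp(-at^2)$ used in practice, but it fails for $w(t)=(1+t^2)^{-2}$, to which Theorem \ref{thm:null} applies.

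\section{Conclusions}\label{sec:conc}
The Stein operator that defines the test also gives its limit null distribution. One second moment formula replaces both the Taylor expansion and the direct covariance calculation. All estimates are made for a fixed $t$, and they require neither a law of large numbers in a function space nor a linearization of $S_n$.

Lemma \ref{lem:replace} is not tied to trigonometric test functions, so it may be useful for other tests of normality based on Stein's characterization. It does rely on the normality of the sample, and we have not treated the results of \cite{E} under alternatives. We leave open whether an equally short argument exists for multivariate residuals, where $S_n$ becomes a matrix square root.

\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lem:stein}}\label{app:stein}
\begin{proof}
If a function $F$ and a field $v$ are smooth and grow at most polynomially, together with their first derivatives, integration by parts gives $\E[F\,\delta v]=\E\sum_jv_j\,\partial_jF$. Suppose first that $u$ is smooth with bounded first and second derivatives. The choice $F=1$ gives $\E\,\delta u=0$. Since $\partial_k\delta u=u_k+\delta(\partial_ku)$, two further applications give
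\begin{equation*}
\E(\delta u)^2=\E\sum_ku_k\big(u_k+\delta(\partial_ku)\big)=\E\sum_ku_k^2+\E\sum_{j,k}\partial_ku_j\,\partial_ju_k.
\end{equation*}
The mollifications of a Lipschitz field $u$ are of this kind. They converge to $u$ uniformly, and their first derivatives converge boundedly almost everywhere, so both identities pass to the limit. The inequality is that of Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Lemma \ref{lem:replace}}\label{app:replace}
\begin{proof}
By homogeneity we may take $L=1$. We drop the index $n$ from $\overline X_n$, $S_n$ and $Y_{n,j}$, apply $f$ to vectors coordinatewise, and give $\R^n$ the inner product $\langle x,y\rangle_n=n^{-1}\sum_jx_jy_j$, with norm $|\cdot|_n$. The vectors $\one=(1,\ldots,1)$ and $\bY=(Y_1,\ldots,Y_n)$ are then orthonormal, and $\bX=\overline X\one+S\bY$. In a normal sample $\overline X$, $S$ and $\bY$ are independent, and $nS^2\sim\chi^2_{n-1}$, so that $\E S^2\le1$ and $\E(S-1)^2\le\E(S^2-1)^2\le2/n$. In particular,
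\begin{equation*}
\varepsilon=|\bX-\bY|_n=\big(\overline X^2+(S-1)^2\big)^{1/2}\qquad\text{satisfies}\qquad\E\varepsilon^2\le3/n.
\end{equation*}
Since $\E f(X)=0$, we have $|f(x)|\le\E|x-X|\le\sqrt{1+x^2}$. Hence
\begin{equation}\label{eq:f}
|f(\bY)|_n\le\sqrt2\qquad\text{and}\qquad|f(\bY)-f(\bX)|_n\le\varepsilon.
\end{equation}

\emph{An exact identity.} Consider, as a function of $\bX$, the vector field
\begin{equation*}
u=Sf(\bY)-f(\bX).
\end{equation*}
Off the line $\{S=0\}$ we have $\partial_kS=Y_k/n$ and $S\,\partial_kY_j=1_{\{j=k\}}-(1+Y_jY_k)/n$. Thus
\begin{equation}\label{eq:jac}
\partial_ku_j=1_{\{j=k\}}\big(f'(Y_j)-f'(X_j)\big)+r_{jk},\qquad r_{jk}=\frac{f(Y_j)Y_k-f'(Y_j)(1+Y_jY_k)}n.
\end{equation}
From $|r_{jk}|\le\frac2n\sqrt{(1+Y_j^2)(1+Y_k^2)}$ and $\sum_j(1+Y_j^2)=2n$ we get $\sum_j|r_{jj}|\le4$ and $\sum_{j,k}r_{jk}^2\le16$. So $u$ has bounded derivatives off a line, to which it extends continuously by (\ref{eq:f}), and it is therefore Lipschitz. Inserting (\ref{eq:jac}) and $SX_j=Y_j+S\overline X+(S^2-1)Y_j$ into the definition of $\delta u$ gives
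\begin{equation}\label{eq:exact}
D_n(f)=\frac{\delta u}{\sqrt n}+\frac1{\sqrt n}\sum_{j=1}^nr_{jj}-\sqrt n\,\big(S\overline X\,a_n+(S^2-1)\,b_n\big),
\end{equation}
where $a_n=\langle\one,f(\bY)\rangle_n$ and $b_n=\langle\bY,f(\bY)\rangle_n$.

\emph{Second moments.} By (\ref{eq:f}), $|u|_n\le\sqrt2\,|S-1|+\varepsilon\le(1+\sqrt2)\varepsilon$, whence $\E|u|_n^2\le18/n$. Lemma \ref{lem:stein}, (\ref{eq:jac}) and the symmetry in $j$ now give
\begin{equation*}
\frac1n\E(\delta u)^2\le\frac{18}n+2\,\E\big(f'(Y_1)-f'(X_1)\big)^2+\frac{32}n.
\end{equation*}
The square of the second term in (\ref{eq:exact}) is at most $16/n$. By independence and $\E\overline X=0$, the third term has second moment at most $\E a_n^2+2\E b_n^2$. Altogether,
\begin{equation}\label{eq:final}
\frac13\,\E D_n(f)^2\le\frac{66}n+2\,\E\Big[\big(f'(Y_1)-f'(X_1)\big)^2+a_n^2+b_n^2\Big].
\end{equation}
As $a_n^2+b_n^2\le|f(\bY)|_n^2\le2$, the expression in square brackets is at most $6$. This proves the uniform bound.

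It remains to see that this expression tends to zero in probability, for then bounded convergence in (\ref{eq:final}) gives $\E D_n(f)^2\to0$. Its first term does so because $Y_1=(X_1-\overline X)/S\to X_1$ and $f'$ is continuous. For the other two, (\ref{eq:f}) gives
\begin{equation*}
|a_n-\langle\one,f(\bX)\rangle_n|\le\varepsilon,\qquad|b_n-\langle\bX,f(\bX)\rangle_n|\le\big(\sqrt2+|\bX|_n\big)\varepsilon.
\end{equation*}
Here $\varepsilon\to0$ in probability and $|\bX|_n\le1+\varepsilon$. By the law of large numbers, the two inner products tend to $\E f(X)=0$ and $\E[Xf(X)]=0$.
\end{proof}

\end{document}
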